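# SUBMODULAR FRACTIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\theta$ be a function on the subsets of an $n$-element set. Suppose that each level set $\{\theta<t\}$ is the family on which a submodular function $F(\cdot,t)$ is negative, and that $\theta$ and $F$ can be evaluated. We minimize $\theta$ exactly with $O(n^2\log n)$ evaluations and a number of further operations polynomial in $n$. No linearity, continuity or monotonicity in $t$ is required. Line search in a submodular polyhedron, for which Dinkelbach's method needs $O(n^2)$ submodular *minimizations*, thus takes $O(n^2\log n)$ function *values*. The minimum time horizon of a feasible quickest transshipment problem with $k$ terminals takes $O(k^2\log k)$ flow computations, whatever the size of the network.

## The Problem

Let $V=\{1,\dots,n\}$, $n\ge2$. A real function $f$ on the subsets of $V$ is *submodular* if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$. It is *supermodular* if $-f$ is submodular, and *modular* if it is both. We are given a set function $\theta$, whose values are real or $+\infty$, and a set $S^0$ on which it is finite. We seek $\bar S$ with

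$$(1)\qquad \theta(\bar S)=\min_{S\subseteq V}\theta(S),$$

under the single assumption

**(A)** For every finite value $t$ of $\theta$ there is a submodular function $F(\cdot,t)$ such that $F(S,t)<0$ if and only if $\theta(S)<t$.

Oracles supply $\theta(S)$ and $F(S,t)$. The model case is $\theta=\varphi/\psi$, $F=\varphi-t\psi$.

Dinkelbach [4] solves a fractional program by minimizing $F(\cdot,t)$ for a succession of values of $t$. Mangasarian [16] pointed out that, for suitable convex and concave $\varphi$ and $\psi$, the ratio retains enough convexity to be minimized directly. For submodular ratios the strongly polynomial methods have been parametric. When the minimizers are nested, the successive minimizations can share their work [7]. For a modular denominator of arbitrary sign, Nagano [17] used parametric search. The best strongly polynomial bound known to us for that case is $O(n^2)$ complete submodular minimizations, due to Goemans, Gupta and Jaillet [8]; see also [2]. The recent improvement of Gupta and Zhu [10] depends on the size of the data. Schlöter, Skutella and Tran [19] treat one nonlinear dependence on $t$, that of the quickest transshipment problem, by using its network structure.

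Here we take the direct route. It rests on three observations.

(i) One chain of subsets yields a linear inequality that cuts away a prescribed point of the unit cube and keeps every set better than the best one known.

(ii) If the region left by these inequalities is thin, then $O(\log n)$ further evaluations yield a new implication "$i\in S\Rightarrow j\in S$" that holds for all better sets. This is so although the inequalities come from different functions $F(\cdot,t)$, which are related only through their signs.

(iii) If cuts are made only when the region is not thin, then $O(n\log n)$ of them suffice for the whole computation.

## Level Sets of Fractional Set Functions

The sign conditions of [16] carry over, with submodularity in the place of convexity.

**Lemma 1.** The ratio $\theta=\varphi/\psi$ satisfies (A) if

$$(B)\ \begin{cases}1.&\varphi\text{ is submodular and }\psi>0,\ \textit{or}\\ 2.&\varphi\text{ is supermodular and }\psi<0,\end{cases}$$

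and

$$(C)\ \begin{cases}1.&\psi\text{ is modular},\ \textit{or}\\ 2.&\psi\text{ is submodular and }\varphi\le0,\ \textit{or}\\ 3.&\psi\text{ is supermodular and }\varphi\ge0.\end{cases}$$

*Proof:* Changing the signs of both $\varphi$ and $\psi$ turns (B2) into (B1) and exchanges (C2) with (C3). So assume (B1), and put $F=\varphi-t\psi$, which has the required sign. A value $t$ of $\theta$ is nonpositive under (C2) and nonnegative under (C3). Hence $-t\psi$ is submodular in all three cases. Q.E.D.

## Cuts and Excluded Pairs

From now on only (A) is assumed. We identify a set with its incidence vector, and put

$$q=n+1,\qquad \delta=\frac1{4q^6}.$$

The algorithm keeps the best set found so far and its value $t$. A set $S$ is *better* if $\theta(S)<t$.

To *cut at* a point $x\in[0,1]^n$ means the following.

* Order $V$ by decreasing $x_i$, and let $X_r$ consist of the first $r$ elements, $0\le r\le n$.
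* Replace $t$ by the least of $t,\theta(X_0),\dots,\theta(X_n)$.
* With this new $t$, form the affine function $a$ for which $a(X_r)=F(X_r,t)$ for all $r$.

The function $a$ is called a *cut*. The first inequality below is that of Edmonds' greedy algorithm [5].

**Lemma 2.** We have $a(S)\le F(S,t)$ for every $S\subseteq V$, and $a(x)\ge0$.

*Proof:* Write $f=F(\cdot,t)$. The coefficient in $a$ of the $r$-th element is $f(X_r)-f(X_{r-1})$. If that element lies in $S$, submodularity bounds the coefficient by $f(S\cap X_r)-f(S\cap X_{r-1})$. Summing over $S$ gives the first inequality. Next, $x$ is a convex combination of the $X_r$, and $f(X_r)\ge0$ because $\theta(X_r)\ge t$. Q.E.D.

Let $a_1,a_2,\dots$ be the cuts in the order in which they are made, and let $t_1\ge t_2\ge\cdots$ be their values of $t$. By (A) and Lemma 2,

$$(2)\qquad a_k(S)\le F(S,t_k)<0\quad\text{for every cut }a_k\text{ and every better set }S.$$

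Adjoin the fixed coordinates $x_0=1$ and $x_{n+1}=0$. A *pair* is $(i,j)$ with $0\le i\le n$ and $1\le j\le n+1$, so there are $q^2$ pairs. A set *separates* $(i,j)$ if its vector has $x_i=1$ and $x_j=0$. The algorithm keeps a list of *excluded* pairs, none of which is separated by a better set. Put

$$\Gamma=\{x\in[0,1]^n\mid x_i\le x_j\text{ for every excluded pair }(i,j)\},$$

and let $\mathcal R$ be the family of sets in $\Gamma$. This family contains every better set and is closed under union and intersection. Its convex hull is $\Gamma$, because each $x\in\Gamma$ is the average of the sets $\{i\in V\mid x_i\ge\tau\}\in\mathcal R$ over $0<\tau\le1$.

A pair is *open* if some member of $\mathcal R$ separates it. An open pair has therefore not yet been excluded. In the next three lemmas $\Gamma$ is nonempty, and for affine $z$ we write $\|z\|=\max_\Gamma|z|$.

The following is a variant of a lemma on ring families in [8].

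**Lemma 3.** Let $z$ be affine. Suppose that every open pair is separated by some $T\in\mathcal R$ with $z(T)<0$. Then $\min_\Gamma z\le-\|z\|/q^2$.

*Proof:* The pair $(0,n+1)$ is open, so $h=-\min_\Gamma z$ is positive. Let $C\in\mathcal R$. For each pair $(i,j)$ separated by $C$, choose $T_{ij}\in\mathcal R$ that separates it and has $z(T_{ij})<0$. Then

$$C=\bigcup_{i\in C\cup\{0\}}\ \ \bigcap_{j\in(V\setminus C)\cup\{n+1\}}T_{ij}.$$

On $\mathcal R$ the function $z+h$ is modular and nonnegative. Its value on a union or an intersection is therefore at most the sum of its values on the terms. Hence $0\le z(C)+h\le q^2h$, and so $|z(C)|\le q^2h$. Q.E.D.

**Lemma 4.** Let $g$ be a nonnegative submodular function that vanishes on a known chain $\emptyset=X_0\subset X_1\subset\dots\subset X_n=V$. Let a set $C\in\mathcal R$ with $g(C)>0$ be given. With $O(\log n)$ values of $g$ one can find an open pair $(i,j)$ such that

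$$g(S)\ge\frac{g(C)}{2n^2}\quad\text{for every }S\in\mathcal R\text{ that separates }(i,j).$$

*Proof:* The set $C$ is nonempty. For nonempty $I\subseteq C$, let $D(I)$ be the least member of $\mathcal R$ containing $I$. Then $D(C)=C$ and $D(I\cup J)=D(I)\cup D(J)$, so that

$$g(D(I\cup J))\le g(D(I))+g(D(J)).$$

Starting from $I=C$, split $I$ into halves and keep the half with the larger value of $g(D(\cdot))$. After at most $\lceil\log_2n\rceil$ splits we reach an element $i$ for which $D=D(\{i\})$ satisfies $g(D)\ge g(C)/(2n)$.

Now put $\gamma_r=g(D\cup X_r)$, so that $\gamma_0=g(D)$ and $\gamma_n=0$. Bisect the range of $r$, keeping each time the part with the larger average decrease per step. This ends at an index $r$ with

$$\gamma_{r-1}-\gamma_r\ge g(D)/n>0.$$

Let $j$ be the element of $X_r\setminus X_{r-1}$. Since the difference is positive, $j\notin D$. Thus $D$ separates $(i,j)$, and the pair is open.

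Let $S\in\mathcal R$ separate $(i,j)$. Then $S\supseteq D$ and $j\notin S$. Since $g(X_{r-1})=0$ and $g\ge0$, submodularity gives $g(S)\ge g(S\cup X_{r-1})$. The sets $S\cup X_{r-1}$ and $D\cup X_r$ have the intersection $D\cup X_{r-1}$, so $g(S\cup X_{r-1})+\gamma_r\ge\gamma_{r-1}$. Hence

$$g(S)\ge\gamma_{r-1}-\gamma_r\ge\frac{g(C)}{2n^2}.\qquad\text{Q.E.D.}$$

The next lemma is observation (ii). The magnitudes of the functions $F(\cdot,t_k)$ cannot be compared with one another, and we use instead the order in which the cuts were made.

**Lemma 5.** Let $\|a_k\|>0$ for every cut. Let weights $\lambda_k\ge0$ be given, with sum 1 and at most $q$ of them positive, such that

$$(3)\qquad \sum_k\lambda_k\frac{a_k(x)}{\|a_k\|}\ge-\delta\quad\text{for all }x\in\Gamma.$$

With $O(\log n)$ values of $F$ one can find an open pair that no better set separates.

*Proof:* Keep only the cuts of positive weight, and number them $1,\dots,p$ in their original order. Put

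$$\mu_k=\frac{\lambda_k}{\|a_k\|},\qquad z_s=\sum_{k=s}^p\mu_ka_k,\qquad z_{p+1}=0.$$

For some $k$ we have $\|z_k-z_{k+1}\|=\lambda_k\ge1/q$. Hence we can choose $s\le p$ with $\|z_s\|\ge1/(2q)$.

By (2), $z_s$ is negative on every better set. So if $z_s\ge0$ on all members of $\mathcal R$ that separate some open pair, that pair will do. Otherwise Lemma 3 applies, and a set $C\in\mathcal R$ minimizing $z_s$ satisfies

$$(4)\qquad z_s(C)\le-\frac1{2q^3}.$$

From (3) and (4),

$$\sum_{k<s}\mu_ka_k(C)=z_1(C)-z_s(C)\ge-\delta+\frac1{2q^3}>0.$$

Thus $a_k(C)>0$ for some $k<s$. Lemma 2 gives $F(C,t_k)>0$, and so $\theta(C)\ge t_k$.

By (4) there is also an index $l\ge s$ with $\mu_la_l(C)\le-1/(2q^4)$. Since $l>k$, we have $t_l\le t_k\le\theta(C)$, and so $F(C,t_l)\ge0$. Consider

$$g(S)=\mu_l\,\bigl(F(S,t_l)-a_l(S)\bigr).$$

This function is submodular and nonnegative, it vanishes on the chain of the $l$-th cut, and $g(C)\ge1/(2q^4)$. Lemma 4 produces an open pair such that $g(S)\ge\delta$ for every $S\in\mathcal R$ separating it. For these $S$, Lemma 2 and (3) give

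$$\sum_{k=1}^p\mu_kF(S,t_k)\ge z_1(S)+g(S)\ge0.$$

By (2), none of them is better. No set outside $\mathcal R$ is better either. Q.E.D.

## The Algorithm

For an ellipsoid $E$, let $w(E)$ be the product of its semi-axes. For a compact convex set $\Omega$ of dimension $d\ge1$, let $w(\Omega)$ be the largest $w(E)$ over the $d$-dimensional ellipsoids $E\subseteq\Omega$.

Begin with $t=\theta(S^0)$, with no cuts and with no excluded pairs. Repeat the following steps.

**(D)**

1. If $\Gamma$ is empty, stop. If $\Gamma$ is a single set, compare it with the best set found, keep the better of the two, and stop. If $\|a_k\|=0$ for some cut, stop.

2. Find either weights as in Lemma 5, or a point $\bar x\in\Gamma$ with

$$(5)\qquad a_k(\bar x)\le-\tfrac12\delta\|a_k\|\quad\text{for every cut }a_k.$$

3. If weights were found, exclude the pair given by Lemma 5.

4. If $\bar x$ was found, let $\Omega=\{x\in\Gamma\mid a_k(x)\le0\text{ for all }k\}$. Find an ellipsoid $E\subseteq\Omega$, of the dimension of $\Omega$, with $w(E)\ge0.99\,w(\Omega)$. Cut at its center.

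**Theorem.** Under assumption (A), algorithm (D) solves problem (1) with $O(n^2\log n)$ values of $F$ and of $\theta$. It is deterministic, and the number of its other arithmetic operations and comparisons is polynomial in $n$. If the oracles return rational numbers, every number formed has length polynomial in $n$ and in the length of those answers.

A randomized version, which is always correct, has the same bounds and needs only $O(n\log^2n)$ values of $\theta$ in expectation.

*Proof:* **Correctness.** The value $t$ never increases. By Lemma 5, therefore, $\mathcal R$ always contains every better set. If $\|a_k\|=0$, then (2) shows that there is no better set. So each of the stops in step 1 leaves an optimal set. That steps 2 and 4 can be carried out is shown in the last part of the proof.

**A ball in $\Omega$.** Suppose that step 1 does not stop. Put two of the indices $0,\dots,n+1$ in one class if their coordinates agree throughout $\Gamma$. The inequalities $x_i\le x_j$ valid on $\Gamma$ order the classes partially, with the class of $n+1$ least and the class of $0$ greatest. Let $d$ be the number of the other classes.

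Extend this order to a total order, and give the classes the values $0,\frac1{d+1},\dots,1$. Changing the $d$ middle values by at most $1/(2q)$ each preserves the order. Hence $\Gamma$ has dimension $d$ and contains a $d$-dimensional Euclidean ball of radius $1/(2q)$.

If (5) holds, then for every $x\in\Gamma$

$$a_k\Bigl(\bigl(1-\tfrac\delta4\bigr)\bar x+\tfrac\delta4x\Bigr)\le\Bigl(-\bigl(1-\tfrac\delta4\bigr)\tfrac\delta2+\tfrac\delta4\Bigr)\|a_k\|\le0.$$

So whenever step 4 is performed, $\Omega$ has the dimension of $\Gamma$ and contains a ball of that dimension and of radius

$$\rho=\frac{\delta}{8q}=\frac1{32q^7}.$$

**The number of cuts.** Let $\Omega_1\supseteq\dots\supseteq\Omega_N$ be the sets $\Omega$ at the first $N$ executions of step 4. Let $d_k$ be their dimensions, and $x^k$ the points at which the cuts are made.

Suppose that $d_{k+1}=d_k$. The function $a_k$ is nonpositive on $\Omega_{k+1}$, and by (5) it is negative somewhere on that set. Since $a_k(x^k)\ge0$, the point $x^k$ is not in the relative interior of $\Omega_{k+1}$. The inequality of the Appendix gives

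$$(6)\qquad w(\Omega_{k+1})\le\frac{8}{9\cdot0.99}\,w(\Omega_k)\le0.9\,w(\Omega_k).$$

Suppose instead that $r=d_k-d_{k+1}\ge1$. Let $E'$ be a largest ellipsoid in $\Omega_{k+1}$, and let $B$ be the ball of radius $\rho$ in $\Omega_k$. Then $\Omega_k$ contains $(1-1/q)E'+(1/q)B$. This sum contains an ellipsoid that has the semi-axes of $(1-1/q)E'$ and $r$ further semi-axes, orthogonal to these, of length $\rho/q$. As $(1-1/q)^n\ge1/e$, it follows that

$$(7)\qquad w(\Omega_{k+1})\le(eq/\rho)^r\,w(\Omega_k).$$

The drops in dimension add up to at most $n-1$, so (6) holds for at least $N-n$ indices. The set $\Omega_1$ is the unit cube, and $w(\Omega_1)=2^{-n}\le1$. Therefore

$$\rho^n\le w(\Omega_N)\le0.9^{\,N-n}(eq/\rho)^n,$$

and

$$N\le n+10\,n\ln(eq/\rho^2)=O(n\log n).$$

**The number of evaluations.** Each cut takes $O(n)$ values of $F$ and $\theta$. Step 3 excludes a new pair each time, so it is performed at most $q^2$ times, with $O(\log n)$ values of $F$ each time. The algorithm therefore stops after $O(n^2\log n)$ evaluations.

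In the randomized version, go through the chain of each cut in a uniformly random order, as in [1]. Evaluate $F(X_r,t)$, and only if it is negative evaluate $\theta(X_r)$ and lower $t$. The resulting $t$ is the same as before. The $j$-th set examined is strictly better than all its predecessors with probability at most $1/j$. So a cut takes at most $1+\ln q$ values of $\theta$ in expectation, and at most $2q$ values of $F$.

**The remaining work.** Optimizing an affine function over $\Gamma$, with or without the conditions $x_i=1$, $x_j=0$, is a minimum cut problem [18] and takes strongly polynomial time. This gives the norms, the tests and the set $C$ in Lemma 5. The sets $D(I)$ and the classes are found by graph search.

For steps 2 and 4, use the values of the $d$ middle classes as coordinates. The total order above gives $d+1$ members of $\mathcal R$, beginning at the origin, each differing from the next in one coordinate. Hence the coefficients of $a_k/\|a_k\|$, including the constant term, lie in $[-2,2]$. Put $\eta=\delta/(1000q)$, and round these coefficients upward, by bisection, to multiples of $\eta/q$. We obtain affine functions $\tilde a_k$, with coefficients of $O(\log n)$ bits, such that

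$$\frac{a_k}{\|a_k\|}\le\tilde a_k\le\frac{a_k}{\|a_k\|}+\eta\quad\text{on }\Gamma.$$

If there are no cuts, any point of $\Gamma$ satisfies (5). Otherwise solve the linear program $\min_{x\in\Gamma}\max_k\tilde a_k(x)$, whose size is polynomial in $n$. If its value is at most $-\delta/2$, its solution satisfies (5). If not, a basic optimal dual solution gives weights, at most $d+1\le q$ of them positive, with $\sum\lambda_k\tilde a_k\ge-\delta/2$ on $\Gamma$. These weights satisfy (3).

In step 4 put $\tilde\Omega=\{x\in\Gamma\mid\tilde a_k(x)\le0\text{ for all }k\}$. By (5),

$$\bar x+(1-2\eta/\delta)(\Omega-\bar x)\subseteq\tilde\Omega\subseteq\Omega,$$

so $w(\tilde\Omega)\ge0.998\,w(\Omega)$. In a rational polytope given by inequalities, an inscribed ellipsoid with at least $0.995$ of the largest possible volume can be found in polynomial time [9, 14]. The description of $\tilde\Omega$ has size polynomial in $n$, and ratios of volumes do not depend on the coordinates. This gives $E$.

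Unrounded answers of the oracles enter only into comparisons, the cuts, the normalized cuts, the sums $z_s$, the values of $g$, and the minimum cut problems for these functions. The assertion on lengths follows. Q.E.D.

## Fractional and Bi-Nonlinear Programs

For a ratio, the two values $\varphi(S)$ and $\psi(S)$ determine both $\theta(S)$ and $F(S,t)$. Lemma 1 and the Theorem give the following.

**Bound for Fractional Programs:** Under (B) and (C), the ratio $\varphi/\psi$ can be minimized in strongly polynomial time with $O(n^2\log n)$ values of $\varphi$ and $\psi$.

The denominator in the line search problem may change sign. Write $u(S)=\sum_{i\in S}u_i$ and $P(f)=\{u\mid u(S)\le f(S)\text{ for all }S\}$.

**Bound for Line Search:** Let $f$ be submodular, let $u\in P(f)$, and let $c$ be a vector with at least one positive coordinate. Then $\max\{t\mid u+tc\in P(f)\}$ can be found in strongly polynomial time with $O(n^2\log n)$ values of $f$.

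*Proof:* Put $\theta(S)=(f(S)-u(S))/c(S)$ if $c(S)>0$, and $\theta(S)=+\infty$ otherwise. The number sought is $\min\theta$. Since $f-u\ge0$, the finite values of $\theta$ are nonnegative. Hence $F=f-u-tc$ is nonnegative wherever $c(S)\le0$, and (A) holds. Take $S^0=\{i\}$ with $c_i>0$. Q.E.D.

As in [16], certain products can be treated as ratios.

**Bound for Bi-Nonlinear Programs:** Let $\varphi\ge0$ be submodular, and let $\sigma>0$ be submodular and nondecreasing. Then $\varphi\sigma$ can be minimized in strongly polynomial time with $O(n^2\log n)$ values of $\varphi$ and $\sigma$.

*Proof:* For $i\notin S$, the increment of $-1/\sigma$ is

$$\frac{\sigma(S\cup\{i\})-\sigma(S)}{\sigma(S)\,\sigma(S\cup\{i\})}.$$

As $S$ grows, the numerator stays nonnegative and does not increase, while the denominator does not decrease. So $-1/\sigma$ is submodular. The values $t$ of $\varphi\sigma$ are nonnegative, and $F=\varphi-t/\sigma$ satisfies (A). Q.E.D.

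## Quickest Transshipments

Consider a network with $v$ nodes and $m$ arcs, the arcs having capacities and transit times. There are $k\ge2$ terminals, with supplies and demands $b$. For a set $S$ of terminals, let $o^T(S)$ be the largest amount that can be sent within time $T$ from the sources in $S$ to the sinks outside $S$. We use the following facts, for which see [11] and [19, Sections 2 and 3].

* The horizon $T\ge0$ is feasible if and only if $o^T(S)\ge b(S)$ for every $S$.
* The function $o^T(S)$ is submodular in $S$, and continuous and nondecreasing in $T$. One value takes one minimum-cost flow computation, in time $\tilde O(m^2)$.
* The least $T\ge0$ with $o^T(S)\ge b(S)$, denoted by $T(S)$, takes one single-source, single-sink quickest flow computation, in time $\tilde O(m^2v)$.

Here $\tilde O$ suppresses logarithmic factors.

**Bound for Quickest Transshipments:** If some horizon is feasible, the least feasible horizon can be found with $O(k^2\log k)$ minimum-cost flow and quickest flow computations, and a number of further operations polynomial in $k$ alone. With randomization, $O(k\log^2k)$ quickest flow computations suffice in expectation.

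*Proof:* The least feasible horizon is $\max_ST(S)$. Put $\theta(S)=-T(S)$ and $F(S,t)=o^{-t}(S)-b(S)$ for $t\le0$. Then $F(S,t)<0$ exactly when $-t<T(S)$. So (A) holds, and the Theorem applies with $n=k$. Q.E.D.

Apart from the term polynomial in $k$, the time is $\tilde O(m^2vk^2)$, or $\tilde O(m^2vk)$ in expectation. The method of [19] performs $\tilde O(k^2+m)$ submodular minimizations, and the time stated there is $\tilde O(m^2k^5+m^3k^3+m^3v)$.

## Remarks

**1.** Dinkelbach's method can take exponentially many steps under (A), even when $F$ is continuous and nonincreasing in $t$. The method replaces $t$ by $\theta(S)$, where $S$ minimizes $F(\cdot,t)$.

Let $T_1,\dots,T_M$ be all the sets of size $\lfloor n/2\rfloor$. Let $g_i(S)$ count how many of the two inclusions $S\subseteq T_i$ and $S\supseteq T_i$ hold. Each $g_i$ is supermodular. Put

$$F(S,t)=-\sum_{i=1}^M4^{-i}g_i(S)\min\{1,\max\{0,t+i\}\},\qquad \theta(S)=-\max\{i\mid g_i(S)>0\}.$$

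Then (A) holds, and $\theta(T_i)=-i$. For $1\le l<M$ we have $F(T_{l+1},-l)=-2\cdot4^{-l-1}$, whereas $F(S,-l)\ge-\frac53\,4^{-l-1}$ for every other $S$. Started at $T_1$, the method therefore visits all $M=\binom n{\lfloor n/2\rfloor}$ of these sets.

**2.** The case $F=f-t$ is the minimization of one submodular function, and several of our tools come from that subject.

* Cutting planes were applied to it by Grötschel, Lovász and Schrijver [9].
* The accumulation of implications between elements is due to Iwata, Fleischer and Fujishige [12].
* Lee, Sidford and Wong [15] derive such implications from a thin region by reordering a greedy chain. Lemma 4 is a form of their argument carried out by bisection.
* Dadush, Végh and Zambelli [3] continue one geometric computation while implications are added.
* Jiang [13] carries a volume estimate across losses of dimension, as we do in (7). His general method uses $O(n^2\log\log n/\log n)$ cuts in polynomial time, or $O(n\log n)$ cuts in exponential time, and each cut costs order $n$ evaluations.

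Ene and Nguyen [6] have recently given a faster strongly polynomial algorithm for one submodular function, which also removes dimensions by contraction as it runs. We claim no priority for that special case. The contribution here is the bound for the whole class (A), in which the function changes during the computation. Lemma 5 is the step that allows this.

**3.** We have not tried to reduce the constants, or the degree of the polynomial that bounds the auxiliary work. We do not know whether the order $n^2\log n$ is the least possible.

## Appendix

The following inequality underlies the method of inscribed ellipsoids of Tarasov, Khachiyan and Erlikh [20]. We reproduce the argument for completeness.

*Let $E_1$ and $E_2$ be $d$-dimensional ellipsoids in a $d$-dimensional compact convex set $\Omega$. If the center of $E_1$ is not in the relative interior of $E_2$, then*

$$w(E_1)\,w(E_2)\le\tfrac89\,w(\Omega)^2.$$

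*Proof:* The assertion is invariant under affine maps. Diagonalize the two quadratic forms simultaneously, rescale the axes, and translate. We may then suppose that

$$E_1=-z+DB,\qquad E_2=z+D^{-1}B,$$

where $B$ is the unit ball and $D$ is a positive diagonal matrix. Thus $w(E_1)w(E_2)=1$, and the hypothesis says that $|2Dz|\ge1$. Let $\alpha$ be the largest entry of $D$.

Suppose that $\alpha\ge\sqrt2$. By convexity $\Omega$ contains $\frac12(D+D^{-1})B$. Every semi-axis of this ellipsoid is at least 1, and one is $\frac12(\alpha+\alpha^{-1})\ge3/\sqrt8$. Hence $w(\Omega)^2\ge9/8$.

Suppose that $\alpha<\sqrt2$. Then $|z|^2\ge1/8$. The support function $h$ of $\Omega$ satisfies

$$h(c)+z\cdot c\ge|Dc|,\qquad h(c)-z\cdot c\ge|D^{-1}c|.$$

Adding these inequalities shows that $h\ge0$. Multiplying them and using the Cauchy–Schwarz inequality gives $h(c)^2\ge|c|^2+(z\cdot c)^2$. So $\Omega$ contains the ellipsoid $(I+zz^{\mathsf T})^{1/2}B$, and $w(\Omega)^2\ge1+|z|^2\ge9/8$. Q.E.D.
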